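# Convergence of Memorization Algorithms by Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced methods such as SAGA and SVRG converge geometrically with a constant step size. Hofmann, Lucchi, Lacoste-Julien and McWilliams gave an explicit rate for all uniform memorization algorithms and all step sizes below $\frac1{4L}$. Their proof, like the shorter ones found since, merges two recurrences through a Lyapunov weight that has to be guessed or tuned. This paper keeps one of the recurrences as an equation, solves it, and substitutes the result into the other. The theorem then follows, with its exact constants, from a three-line calculation that needs no function values, no auxiliary sequence and no free parameter. The same calculation covers approximate memory, and gives a better rate when every summand is strongly convex.

## 1 Introduction

The problem studied here is the minimization of a finite sum over $\mathbb R^d$,
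$$
w^*=\operatorname*{argmin}_w f(w),\qquad f(w)=\frac1n\sum_{j=1}^n f_j(w). \tag{1}
$$
Each $f_j$ is convex with an $L$-Lipschitz gradient $f_j'$, and $f$ is $\mu$-strongly convex. This includes empirical risks with a convex loss and a $\mu$-strongly convex regularizer. SVRG [10] and SAGA [5] solve (1) at a geometric rate by correcting each stochastic gradient with stored ones. Hofmann et al. [8, Theorem 1] treat both as *memorization algorithms* and obtain a rate for every step size $\gamma<\frac1{4L}$. Their argument takes three lemmas, an auxiliary sequence of upper bounds on the memory errors, and an optimization over two parameters.

Shorter arguments have appeared since. Kovalev et al. [11] work directly with the errors of the stored gradients and give a one-page proof for randomized SVRG at $\gamma=\frac1{6L}$. Fareed and Lodhi [6] present the analogous proof for SAGA. Gorbunov et al. [7, Theorem 4.1] leave the Lyapunov weight free, and the right choice of it returns the rate of [8]. Theirs is the simplest route to the full theorem that we know of. Analyses without function values also exist [1, 2, 3, 4, 9, 12], with weights that are announced in advance or found from a system of inequalities. The recent short proof of Zhu et al. [14] also covers biased methods, but needs steps smaller by a factor of at least $n$ and so does not give this theorem.

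This paper makes three contributions. First, we prove the theorem of [8] at full strength by a single substitution, which produces the Lyapunov function and the rate together. Second, we show that the same substitution gives the bound of [8] for approximate memory. Third, since $\mu$ and $L$ enter through one inequality only, we obtain a sharper rate for strongly convex summands without further work. The elementary estimates we start from are standard, and the resulting Lyapunov function has the form used in [4, 7, 11]. Our contribution is the shorter way from the former to the latter.

## 2 Memorization Algorithms

### 2.1 Algorithms

**Corrected Updates.** The state consists of an iterate $w$ and stored vectors $\alpha_1,\dots,\alpha_n$ with mean $\bar\alpha$, all initialized arbitrarily. We recall the class introduced in [8].

**Definition 1.** *Let $0<q\le n$. In each step, a uniform $q$-memorization algorithm draws an index $i$ and a set $J\subseteq\{1,\dots,n\}$, and sets*
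$$
w^+=w-\gamma g_i,\qquad g_i=f_i'(w)-\alpha_i+\bar\alpha, \tag{2}
$$
$$
\alpha_j^+=\begin{cases}f_j'(w)&\text{if } j\in J,\\ \alpha_j&\text{otherwise.}\end{cases} \tag{3}
$$
*Given the past, $i$ is uniform and $\mathbf P\{j\in J\}=q/n$ for every $j$.*

**Examples.** The set $J$ may depend on $i$. SAGA takes $J=\{i\}$, $q$-SAGA takes a uniformly random set of size $q$, and $\mathcal N$-SAGA takes a neighborhood of $i$. Randomized SVRG takes all indices with probability $q/n$ and none otherwise.

### 2.2 Analysis

**Three Errors.** We write $\mathbf E$ for the expectation over $(i,J)$ given the past, and $\mathbb E$ for the total expectation. With $u_j:=f_j'(w)-f_j'(w^*)$ and $v_j:=\alpha_j-f_j'(w^*)$, the errors of the iterate, the current gradients and the memory are
$$
D:=\|w-w^*\|^2,\qquad G:=\frac1n\sum_j\|u_j\|^2,\qquad M:=\frac1n\sum_j\|v_j\|^2. \tag{4}
$$
Since $f'(w^*)=0$, the $u_j$ have mean $f'(w)$ and the $v_j$ have mean $\bar v=\bar\alpha$.

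**Bounds for the Iterate.** Strong convexity gives $\langle f'(w),w-w^*\rangle\ge\mu D$. Cocoercivity gives $\langle u_j,w-w^*\rangle\ge\|u_j\|^2/L$ for every $j$. Both are textbook facts [13], and the Appendix recalls their proofs. Averaging the second over $j$ and adding the first yields
$$
2\langle f'(w),w-w^*\rangle\ \ge\ \mu D+G/L. \tag{5}
$$
Next, $g_i=u_i-(v_i-\bar v)$ has mean $f'(w)$, and $\mathbf E\|v_i-\bar v\|^2=M-\|\bar v\|^2$. As $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$,
$$
\mathbf E\|g_i\|^2\ \le\ 2G+2M. \tag{6}
$$

**Equation for the Memory.** By (3), each $v_j$ becomes $u_j$ with probability $q/n$ and otherwise stays unchanged. Hence $\mathbf EM^+=M+\frac qn(G-M)$, that is,
$$
G=M+\frac nq\,(\mathbf EM^+-M). \tag{7}
$$
In words, the current gradient error equals the memory error up to a term that telescopes over time.

**Convergence Analysis.** Inserting (5) and (6) into the expansion of $\mathbf ED^+$ leaves a bound in terms of $D$, $G$ and $M$. Equation (7) removes $G$, and what remains is the following theorem. The proofs of all statements are in the Appendix.

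**Theorem 1.** *Run a uniform $q$-memorization algorithm with $\gamma=\frac a{4L}$, where $0<a<1$, and let*
$$
\rho:=\min\Big\{\mu\gamma,\ \frac qn\cdot\frac{1-a}{1-a/2}\Big\},\qquad s:=\frac{\gamma n}{Lq}\Big(1-\frac a2\Big). \tag{8}
$$
*Then $\mathbf E[D^++sM^+]\le(1-\rho)(D+sM)$ at every step, and therefore*
$$
\mathbb E\|w^t-w^*\|^2\le(1-\rho)^t\,(D_0+sM_0). \tag{9}
$$
*The minimum in (8) equals its second entry if $a\ge a^*(K)$ and its first entry otherwise, where*
$$
a^*(K):=\frac{2K}{1+K+\sqrt{1+K^2}},\qquad K:=\frac{4qL}{n\mu}. \tag{10}
$$

The step size range, the rate and the threshold are exactly those of [8, Theorem 1]. For the initialization $\alpha^0=0$ used there, the constant $D_0+sM_0$ agrees as well.

The Lyapunov function of [8] contains certain upper bounds $H_j\ge\|v_j\|^2$ in place of the actual errors. We do not need them, but the proof applies to them unchanged.

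**Corollary 1.** *Let $h_j(w):=f_j(w)-f_j(w^*)-\langle f_j'(w^*),w-w^*\rangle$. Start from $H_j=\|v_j\|^2$, and reset $H_j$ to $2Lh_j(w)$ whenever $j\in J$. Then Theorem 1 also holds with $M$ replaced by $\bar H:=\frac1n\sum_jH_j$.*

The constants $\mu$ and $L$ enter the proof only through (5), so any improvement of (5) improves the theorem. In the regularized setting of [8], this gives the following.

**Corollary 2.** *If every $f_j$ is $\mu$-strongly convex, then Theorem 1 holds with $\mu$ and $L$ replaced by their harmonic and arithmetic means, respectively. Thus every $0<\gamma<\frac1{2(L+\mu)}$ gives*
$$
\rho=\min\Big\{\frac{2\mu L\gamma}{L+\mu},\ \frac qn\cdot\frac{1-2(L+\mu)\gamma}{1-(L+\mu)\gamma}\Big\}.
$$

As $\mu\to0$, the best guaranteed rate is now asymptotic to $\mu/L$ instead of $\mu/(4L)$. Improvements of this kind have been obtained by longer arguments. Hu et al. [9] exploit strongly convex summands in a matrix inequality for SAGA, and Morin and Giselsson [12] go beyond $\frac1{4L}$ even for convex summands.

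**Comparison.** The equation behind (7) is well known, and appears for instance in [6]. The short proofs in [6, 7, 11] weaken it by bounding $G\le2L(f(w)-f(w^*))$, and they do the same in (6). Two inequalities must then be added with a weight chosen so that the leftover function gap has the right sign. We apply smoothness to the inner product instead. Equation (7) stays exact and eliminates $G$, so no leftover term arises. For the full range of step sizes, the three proofs compare as follows.

| | Hofmann et al. [8] | Gorbunov et al. [7] | This paper |
|---|---|---|---|
| Auxiliary sequence $H_j$ | yes | no | no |
| Function values | yes | yes | no |
| Applications of smoothness | 2 | 2 | 1 |
| Parameters to choose | 2 | 1 | 0 |
| Sign condition on a leftover term | yes | yes | no |

## 3 Approximate Gradient Memory

When neighboring data points share gradients, as proposed in [8], the algorithm only holds approximations $\beta_j$ of the $\alpha_j$. It moves along $g_i=f_i'(w)-\beta_i+\bar\beta$. The $\alpha_j$ are still defined by (3) along the resulting iterates, and $M$ still refers to them. Thus (5) and (7) are unaffected, and only (6) changes.

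**Theorem 2.** *Suppose that $\frac1n\sum_j\|\alpha_j-\beta_j\|^2\le\epsilon$ at every step. Let $\gamma=\frac a{4L}$ with $0<a<\frac23$, and let $s$ be as in (8). Then*
$$
\mathbb E[D_t+sM_t]\le(1-\tilde\rho)^t(D_0+sM_0)+\frac{4\gamma^2\epsilon}{\tilde\rho},\qquad
\tilde\rho:=\min\Big\{\mu\gamma,\ \frac qn\cdot\frac{1-3a/2}{1-a/2}\Big\}. \tag{11}
$$
*In particular, $\tilde\rho=\mu\gamma$ and the last term equals $4\gamma\epsilon/\mu$ whenever*
$$
a\le\tilde a(K):=\frac{2K}{1+\frac32K+\sqrt{1+K+\frac94K^2}}.
$$

The last case gives the bound on $\mathbb E\|w^t-w^*\|^2$ of [8, Theorem 2], with the same step sizes and constants.

## 4 Conclusion

We have derived the convergence theorem for uniform memorization algorithms from two inequalities and one equation. Solving the equation for the current gradient error replaces the design and tuning of a Lyapunov function. It also explains the form of the rate: the numerator $1-a$ is the coefficient of the memory error after substitution, and the denominator $1-a/2$ comes from the coefficient of its increment. Approximate memory and strongly convex summands each require a change to just one of the two inequalities.

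## A Appendix

**Proof of Theorem 1.** Using $\mathbf Eg_i=f'(w)$ and $2\gamma^2=\frac\gamma L\cdot\frac a2$,
$$
\begin{aligned}
\mathbf ED^+&=D-2\gamma\langle f'(w),w-w^*\rangle+\gamma^2\,\mathbf E\|g_i\|^2\\
&\overset{(5),(6)}{\le}(1-\mu\gamma)D-\tfrac\gamma L\big[(1-\tfrac a2)G-\tfrac a2M\big]\\
&\overset{(7)}{=}(1-\mu\gamma)D-\tfrac\gamma L(1-a)M-s\,(\mathbf EM^+-M).
\end{aligned}
$$
Moving $s\,\mathbf EM^+$ to the left gives
$$
\mathbf E[D^++sM^+]\le(1-\mu\gamma)\,D+\Big(1-\frac qn\cdot\frac{1-a}{1-a/2}\Big)\,sM,
$$
which is the claimed contraction. Iterating it gives (9).

It remains to compare the two entries in (8). Since $\mu\gamma=\frac qn\cdot\frac aK$, the second entry is at most the first exactly when $a^2-2(1+K)a+2K\le0$. The roots of this quadratic are $1+K\pm\sqrt{1+K^2}$. The larger one exceeds $1$, and the smaller one is $a^*(K)$. ∎

**Proof of Corollary 1.** Let $\hat G:=2L(f(w)-f(w^*))=\frac1n\sum_j2Lh_j(w)$. We check (5)–(7) for $(\hat G,\bar H)$ in place of $(G,M)$. Inequality (5) becomes the strong convexity inequality for $f$ between $w$ and $w^*$. By (12) below, $\|u_j\|^2\le2Lh_j(w)$. Hence $G\le\hat G$ and, by induction, $\|v_j\|^2\le H_j$, so (6) persists. Equation (7) holds because each $H_j$ is reset to $2Lh_j(w)$ with probability $q/n$. The proof of Theorem 1 uses nothing else about $G$ and $M$. ∎

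**Proof of Corollary 2.** For a $\mu$-strongly convex $f_j$ with $L$-Lipschitz gradient, [13, Theorem 2.1.12] states that
$$
\langle u_j,w-w^*\rangle\ge\frac{\mu L}{L+\mu}\|w-w^*\|^2+\frac1{L+\mu}\|u_j\|^2.
$$
Averaging over $j$ and doubling gives (5) with $\frac{2\mu L}{L+\mu}$ in place of $\mu$ and $\frac{L+\mu}2$ in place of $L$. Relations (6) and (7) involve neither constant. ∎

**Proof of Theorem 2.** The direction $g_i$ still has mean $f'(w)$, and the argument for (6) gives
$$
\mathbf E\|g_i\|^2\le2G+\frac2n\sum_j\|\beta_j-f_j'(w^*)\|^2\le2G+4M+4\epsilon.
$$
The calculation for Theorem 1 now reads
$$
\begin{aligned}
\mathbf ED^+&\le(1-\mu\gamma)D-\tfrac\gamma L\big[(1-\tfrac a2)G-aM\big]+4\gamma^2\epsilon\\
&\overset{(7)}{=}(1-\mu\gamma)D-\tfrac\gamma L(1-\tfrac32a)M-s\,(\mathbf EM^+-M)+4\gamma^2\epsilon.
\end{aligned}
$$
Thus $\mathbf E[D^++sM^+]\le(1-\tilde\rho)(D+sM)+4\gamma^2\epsilon$, and summing the geometric series gives (11). Finally, $\tilde\rho=\mu\gamma$ exactly when $a^2-(2+3K)a+2K\ge0$. The smaller root of this quadratic is $\tilde a(K)$. ∎

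### A.1 The textbook inequalities behind (5)

**Cocoercivity.** Let $\varphi$ be convex with $L$-Lipschitz gradient. Put $B(x,y):=\varphi(x)-\varphi(y)-\langle\varphi'(y),x-y\rangle$ and $u:=\varphi'(x)-\varphi'(y)$. The function $B(\cdot,y)$ is nonnegative, and its gradient is $L$-Lipschitz and equals $u$ at $x$. Hence
$$
0\le B(x-u/L,\,y)\le B(x,y)-\frac{\|u\|^2}{2L}. \tag{12}
$$
Adding the same inequality with $x$ and $y$ exchanged gives $\|u\|^2/L\le B(x,y)+B(y,x)=\langle u,x-y\rangle$.

**Strong monotonicity.** If $\varphi$ is $\mu$-strongly convex, then $B(x,y)$ and $B(y,x)$ are each at least $\frac\mu2\|x-y\|^2$. Adding the two gives $\langle u,x-y\rangle\ge\mu\|x-y\|^2$.
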